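# A Short Proof of the Consistency and Closed Form of the Vertex-Series-Parallel Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex-series-parallel partial orders (VSPs) are tractable models for the hierarchies behind rank-order data. Jiang, Nicholls and Lee define a prior over VSPs by marking the nodes of a uniform random binary tree. They show that it is marginally consistent and give its mass function in closed form. Their derivation uses Valdes' theorem that a VSP has a unique canonical tree, together with a count of that tree's binary refinements. We give a self-contained proof of the full theorem which needs neither. Up to normalisation, the prior factorises when a tree is cut at a highest change of node type. Repeated cutting leaves only empty orders and total orders, whose probabilities can be written down directly.

## 1 Introduction

A partial order describes a hierarchy in which some pairs of actors need not be ranked. Observed rankings can be modelled as its linear extensions, but counting these is #P-complete [Brightwell and Winkler, 1991]. The count is easy for *vertex-series-parallel partial orders* (VSPs), and Jiang et al. [2023] develop Bayesian inference for this class. Their Theorem 1 gives two properties of their prior: it is consistent under removal of actors, and the probability of a VSP is an explicit product.

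The product formula is the harder half, because the prior is defined as a sum over the many binary trees representing one order. Jiang et al. collapse each tree to a *multi-decomposition tree* (MDT) and quote the uniqueness of the MDT from Valdes [1978]. They deduce that all terms of the sum are equal. They then count the terms, solving a Catalan recurrence for the series nodes.

Related results are known for permutations and graphs. Bassino et al. [2018, Proposition 2.13 and Observation 9.2] count the binary trees of a separable permutation, again by way of a unique canonical tree. Bassino et al. [2022, Proposition 4.3] identify the undirected version of the model with samples from a graphon built from a Brownian excursion, which gives consistency in that setting.

**Contributions.** We evaluate the sum without canonical trees and without counting its terms. Cutting at a single edge splits it into a product of two smaller sums (Proposition 2). A tree with no such edge has nodes of one type only. If it has $s$ internal nodes, its order is either empty, with probability $(1-q)^s$, or total, with probability $q^s/(s+1)!$ by symmetry. The Catalan numbers in the theorem are a rewriting of this last expression.

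Two of our ingredients are not new. Consistency comes from the leaf-insertion step of Rémy [1985]. Jiang et al. use the same step, and for this half we only shorten their argument. The cut uses connected components of the comparability graph or its complement, a classical device from decomposition theory [Gallai, 1967, Corneil et al., 1981]. We prove what we need of both.

### 1.1 Background

Let $o$ be a set of $n\ge1$ actors. For a partial order $v$ on $o$ and $A\subseteq o$, write $v[A]$ for the restriction of $v$ to $A$. An order is *empty* if no two distinct actors are comparable, and *total* if every two are.

Given orders on disjoint sets, their *parallel* composition $v_1\oplus v_2$ adds no new relations. Their *series* composition $v_1\otimes v_2$ places every actor of $v_1$ above every actor of $v_2$. The VSPs are the orders built from single actors by these two operations, and $\mathcal V_o$ is the set of VSPs on $o$.

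A *binary decomposition tree* (BDT) records such a construction. It is a rooted binary tree with unordered children whose leaves are the actors, so it has $n-1$ internal nodes and $2n-1$ nodes in all. Each internal node carries one of three *marks*: type $P$, or type $S$ with either of its two children named as the upper child. Let $\mathcal T_o$ be the set of BDTs on $o$.

Applying $\oplus$ at $P$-nodes and $\otimes$ at $S$-nodes turns a tree $t$ into a VSP $v(t)$. Let $t(v)=\{t:v(t)=v\}$. The relation between two actors is fixed at the operation which first brings them together, so we have the following rule.

> **MRCA rule.** Two distinct actors are incomparable in $v(t)$ if their most recent common ancestor (MRCA) in $t$ has type $P$. If it has type $S$, the actor descending from its upper child is above the other.

## 2 VSP Prior

Fix $q\in[0,1]$. The prior draws one of the $(2n-3)!!$ unmarked binary trees on $o$ uniformly, where $(-1)!!=1$. It then marks the internal nodes independently, with probability $1-q$ for $P$ and $q/2$ for each of the two $S$-marks. If $t$ has $S(t)$ nodes of type $S$, define the *weights*

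$$
\omega(t)=\left(\frac q2\right)^{S(t)}(1-q)^{n-1-S(t)},\qquad W(v)=\sum_{t\in t(v)}\omega(t).
$$

The priors over trees and over VSPs are then

$$
\pi_{\mathcal T_o}(t\mid q)=\frac{\omega(t)}{(2n-3)!!},\qquad 
\pi_{\mathcal V_o}(v\mid q)=\frac{W(v)}{(2n-3)!!}. \tag{1}
$$

**Definition 1 (Marginal consistency).** The family $\pi_{\mathcal V_o}(\cdot\mid q)$ is *marginally consistent* if, for all finite non-empty actor sets $o\subseteq\tilde o$ and all $w\in\mathcal V_o$,

$$
\pi_{\mathcal V_o}(w\mid q)=\sum_{v\in\mathcal V_{\tilde o}:\ v[o]=w}\pi_{\mathcal V_{\tilde o}}(v\mid q). \tag{2}
$$

A *cluster* of a BDT is a maximal connected set of internal nodes of one type. We call it a $P$-cluster or an $S$-cluster according to that type.

**Theorem 1** [Jiang et al., 2023]. *The family $\pi_{\mathcal V_o}(\cdot\mid q)$ is marginally consistent. For every $v\in\mathcal V_o$ and every $t\in t(v)$,*

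$$
\pi_{\mathcal V_o}(v\mid q)=\pi_{\mathcal T_o}(t\mid q)
\prod_{P\text{-clusters }C}(2|C|-1)!!\ \prod_{S\text{-clusters }C}\mathcal C_{|C|}, \tag{3}
$$

*where the clusters are those of $t$ and $\mathcal C_s=\frac1{s+1}\binom{2s}{s}$.*

**Proof 1 (Theorem 1).** Appendix A contains the whole argument. Proposition 1 in A.1 removes one leaf and gives (2). Proposition 2 in A.2 factorises $W$ at one edge, and Proposition 3 iterates that factorisation to give (3). ∎

The two facts from which Jiang et al. derive (3), their Propositions 5 and 6, are now consequences of it.

**Corollary 1.** *The product over clusters in (3) equals $|t(v)|$, and all trees in $t(v)$ have the same prior probability.*

**Proof 2 (Corollary 1).** At $q=2/3$ the three marks are equally likely, so $\pi_{\mathcal V_o}(v\mid q)=|t(v)|\,\pi_{\mathcal T_o}(t\mid q)$. Comparing this with (3) gives the first claim. For every $q$ and $t\in t(v)$, equation (3) now reads $\pi_{\mathcal T_o}(t\mid q)=\pi_{\mathcal V_o}(v\mid q)/|t(v)|$, which gives the second. ∎

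## 3 Discussion and Conclusion

The simplification comes from working with the summed weight $W(v)$. Since $W(v)$ depends only on the order, an induction can follow whichever representing tree we are given. We never need to show that two such trees have matching clusters or equal weights. Since $W(v)$ is a rescaled probability, the base cases need no enumeration. The table compares the two arguments.

| Step | Jiang et al. [2023] | Present proof |
|---|---|---|
| Consistency | A growth process, consistency for trees, then transfer to orders | One leaf deletion |
| Structure of $t(v)$ | MDTs, the collapsing map and Valdes' uniqueness theorem (quoted) | One connected component (proved) |
| Summation | Show that the terms are equal, then count refinements | Factorise the sum |
| Series factor | An induction and the Catalan convolution identity | All total orders are equally likely |

## A Proof of Theorem 1

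### A.1 Part I: Marginal Consistency

**Proposition 1 (Removing a leaf).** *The priors in (1) satisfy (2).*

**Proof A.1 (Proposition 1).** Actors can be removed one at a time, so take $\tilde o=o\cup\{x\}$ with $x\notin o$ and $|o|=n$. Given $t\in\mathcal T_{\tilde o}$, delete $x$ and its parent, and let the sibling of $x$ take the parent's place. This gives a tree $\tau\in\mathcal T_o$. The deleted parent was not the MRCA of any two actors in $o$, so $v(\tau)=v(t)[o]$.

The trees $t$ which give a fixed $\tau$ correspond one-to-one to choices of a sibling for $x$ among the $2n-1$ nodes of $\tau$ and a mark for the new parent. The three mark probabilities sum to one, so these trees have total weight $(2n-1)\,\omega(\tau)$. Summing over $\tau\in t(w)$ gives

$$
\sum_{v\in\mathcal V_{\tilde o}:\ v[o]=w}W(v)=(2n-1)\,W(w).
$$

Dividing by $(2n-1)!!$ gives (2). ∎

### A.2 Part II: Closed Form Prior

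Suppose $t\in t(v)$ has internal nodes of both types. Among the internal nodes whose type differs from that of the root, let $u$ be one nearest the root. Let $A$ be the set of actors below $u$, fix $a\in A$, and put $B=(o\setminus A)\cup\{a\}$. Since $2\le|A|<n$, both $A$ and $B$ are smaller than $o$.

*Cutting* $t$ at $u$ produces two trees: the subtree rooted at $u$, and the tree left when that subtree is replaced by the leaf $a$. By the MRCA rule they represent $v[A]$ and $v[B]$.

**Proposition 2 (Cutting an edge).** *With $A$ and $B$ as above, $W(v)=W(v[A])\,W(v[B])$.*

**Proof A.2 (Proposition 2).** Form a graph $G$ on $o$. Its edges are the comparable pairs of $v$ if $u$ has type $S$, and the incomparable pairs if $u$ has type $P$. In any tree representing $v$, two actors are adjacent in $G$ exactly when their MRCA has the type of $u$. The actors below a node of that type therefore form a connected set in $G$, because those under one child are all adjacent to those under the other.

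In particular, $A$ is connected. Every proper ancestor of $u$ in $t$ has the other type, so no edge of $G$ leaves $A$. Thus $A$ is a connected component of $G$.

Now take any $t'\in t(v)$, and let $u'$ be its lowest node with all of $A$ below it. The connected set $A$ meets the subtrees of both children of $u'$, so some edge of $G$ runs between them. Hence $u'$ has the type of $u$. The actors below $u'$ then form a connected set containing the component $A$, so they are exactly $A$. We can therefore cut $t'$ at $u'$, obtaining a pair in $t(v[A])\times t(v[B])$.

Conversely, take any such pair and substitute the first tree for the leaf $a$ of the second. The resulting order agrees with $v$ on $A$ and on $B$. It relates each actor outside $A$ to every member of $A$ as it does to $a$. So does $v$, by the MRCA rule in $t$, and the two orders are therefore equal.

Cutting and substitution are thus inverse bijections between $t(v)$ and $t(v[A])\times t(v[B])$. Each internal node goes, with its mark, to exactly one of the two pieces, so weights multiply. ∎

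For a cluster $C$ with $s$ nodes, set

$$
f(C)=(2s-1)!!\times
\begin{cases}
(1-q)^s & \text{if $C$ has type $P$},\\[2pt]
q^s/(s+1)! & \text{if $C$ has type $S$}.
\end{cases}
$$

Since $(2s)!=2^s\,s!\,(2s-1)!!$, an $S$-cluster has $f(C)=(q/2)^s\,\mathcal C_s$. The clusters partition the internal nodes, so their powers of $1-q$ and $q/2$ multiply to $\omega(t)$. Equation (3), multiplied by $(2n-3)!!$, is therefore the following statement.

**Proposition 3 (Product over clusters).** *For every VSP $v$ and every $t\in t(v)$,*

$$
W(v)=\prod_{\text{clusters }C\text{ of }t}f(C). \tag{4}
$$

**Proof A.3 (Proposition 3).** We use induction on $n$. Both sides equal one when $n=1$.

Suppose $t$ has a single cluster, of size $s=n-1$. Every internal node is the MRCA of some pair of actors. A tree therefore represents the empty order exactly when all its internal nodes have type $P$, and a total order exactly when all have type $S$. These events have prior probabilities $(1-q)^s$ and $q^s$. The prior is invariant under relabelling of actors, so each total order has probability $q^s/(s+1)!$. Multiplying by $(2n-3)!!=(2s-1)!!$ gives (4) in both cases.

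Otherwise $t$ has nodes of both types, and we cut it at $u$ as above. As $u$ and its parent differ in type, no cluster is divided, so the clusters of $t$ are those of the two pieces taken together. The induction hypothesis applies to both pieces, and Proposition 2 gives (4). ∎

This establishes (3), and with Proposition 1 it proves Theorem 1.
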